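# Optimal Continual Observation of Joins with Deletions under Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong et al. [6] showed how to monitor any join under differential privacy as long as tuples are only inserted. Once tuples can also be deleted, tight bounds have been known only for particular queries, such as triangle counting. For a general join, the available method is periodic recomputation, whose error grows polynomially with time even if the database never grows.

In this paper, we determine the error of joins under insertions and deletions. Let $w_e$ be the number of current join results that use tuple $e$. For every join, with arbitrary self-joins and predicates, we give an $(\varepsilon,\delta)$-private mechanism whose error at every time is $\tilde O\big(\sqrt{\sum_e w_e^2}\big)$. It needs no constraint on the data, supports unbounded streams, and runs in polynomial time. For every natural join without self-joins, a slight refinement of this bound is optimal up to polylogarithmic factors on long streams, simultaneously over all classes of instances that are closed under deleting tuples. The mechanism follows from a general theorem: adaptively chosen polynomials of constant degree can be answered privately, each with error proportional to the $\ell_2$ norm of its derivatives with respect to the records actually present.

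## 1 INTRODUCTION

In continual observation [3, 8], a database changes over time and the answer to a query must be released after every change. The whole sequence of answers must satisfy differential privacy (DP). Dong et al. [6] gave a mechanism for arbitrary join counting queries, with an error that adapts to the current instance. Their analysis relies on the stream being insertion-only. The influence of a tuple on the answer can then only grow, so its total variation over time equals its final value.

Deletions destroy this property. Consider $|R(A)\bowtie S(A)|$. Even if $R$ never changes, updates to $S$ can switch the influence of each tuple of $R$ on and off indefinitely. The stream then poses arbitrarily many subset queries about $R$, and these queries are themselves private data. Raskhodnikova and Steiner [22] proved polynomial lower bounds for graph statistics in this setting, and the worst-case error of triangle counting was recently settled [21]. The algorithms of [21] perturb the adjacency matrix, so their error is polynomial in the number of vertices. For general joins, to our knowledge, even the form of the optimal error was unknown.

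**Our contributions.** For an instance $\mathbf I$, let $w_e(\mathbf I)$ be the number of join results that use the tuple $e\in\mathbf I$, and define

$$\mathrm{DS}(\mathbf I)=\max_{e\in \mathbf I}w_e(\mathbf I),\qquad \mathrm{DS}_2(\mathbf I)=\Big(\sum_{e\in\mathbf I}w_e(\mathbf I)^2\Big)^{1/2}.$$

The first is the downward sensitivity, which governs the error of a single release [7]. We show that the second governs continual observation with deletions.

Our mechanism has error $\tilde O(\mathrm{DS}_2(\mathbf I^{(t)}))$ at every time $t$ (Theorem 5.7). Here $\tilde O$ hides factors polynomial in $1/\varepsilon$ and in the logarithms of $t$, the domain size, $1/\delta$, and the inverse failure probability. Deleted tuples, and tuples that currently join with nothing, do not enter the bound. A $k$-way join has $\mathrm{DS}_2^2\le k\cdot Q\cdot\mathrm{DS}$, so the error is also at most $\gamma Q+\tilde O(\mathrm{DS}/\gamma)$ for all $\gamma>0$ at once.

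The lower bound holds instance by instance (Theorem 6.2). Take a natural join without self-joins in which every attribute is shared, and any instance $\mathbf I$ with $N$ tuples. Every private mechanism has error $\Omega(\mathrm{DS}_2(\mathbf I))$ on some stream of length $O(N^2\log N)$ that stays inside $\mathbf I$. With unshared attributes, the upper and lower bounds match once tuples that agree on the shared attributes are counted only once. For short streams, we lower the exponent of recomputation from $1/3$ to the optimal $1/4$ for all joins (Corollary 7.1).

| Error at time $t$ | Ours | Periodic recomputation |
|---|---|---|
| Any join | $\tilde O(\mathrm{DS}_2(\mathbf I^{(t)}))$ | $\tilde O(t^{1/3}\Delta)$ |
| Any join, short streams | $\tilde O(t^{1/4}\Delta)$ | $\tilde O(t^{1/3}\Delta)$ |
| Connected $h$-vertex pattern, $n$ vertices, degree at most $D$ | $\tilde O(\sqrt{nD}\,D^{h-2})$ | $\tilde O(t^{1/3}D^{h-2})$ |

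*Table 1. Comparison with the general baseline. Here $\Delta$ bounds $\mathrm{DS}$ up to time $t$.*

These results are theoretical. They need $\delta>0$, the exponent of the logarithms grows quickly with the query size, and the running time is polynomial in the domain size.

**Technical highlight.** We view the count as a polynomial of degree $k$ in the indicators of the tuples, and use induction on $k$. The influence of any tuple, present or not, is a polynomial of degree $k-1$. By induction, it can be estimated in public. This lets us decide publicly which sets of tuples have used up their privacy budget, and pass their monomials to a new learner.

Each learner predicts its monomials by a polynomial of lower degree, and consumes privacy essentially only when it errs. Two difficulties arise. First, its gradients are private and can only be estimated, with errors that may be adversarial. We absorb these errors by running a perceptron over all dyadic time intervals, in a norm that weights higher derivatives more heavily. Second, the prediction may be far more sensitive than the query. We perturb each update so that it gains as much as the evaluation of the prediction could have lost.

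**Paper organization.** Sections 2 and 3 cover related work and preliminaries. Section 4 builds the tools for the induction, and Section 5 presents the mechanism. Section 6 proves optimality, and Section 7 gives extensions.

## 2 RELATED WORK

For a single release, R2T [7] answers joins with error $\tilde O(\mathrm{DS})$, and Ghazi et al. [12] study synthetic data for linear queries over a static join. Insertion-only streams are treated in [6] for joins and in [14] for node privacy.

With deletions, Qiu and Yi [20] answer linear queries with error about the square root of the current database size. Pagh and Sejer [19] maintain a sketch for two-way joins. Andersson et al. [2] give bounds for triangles in terms of contributions accumulated over the stream, and Aamand et al. [1] use multiplicative error for distinct elements and $F_2$. Raskhodnikova et al. [21] show that the event-level error of triangle counting over $T$ steps is $\tilde\Theta(\min\{T,T^{3/8}n^{5/8},T^{1/4}n,n^2\})$. Our results recover all of these terms except the second.

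We borrow several ideas. The loop of predicting, testing and updating is that of private multiplicative weights [13], which was adapted to relative error for linear queries in [11]. Charging a record only for the positive tests that it influences follows [4, 16]. Dyadic aggregation is from [3, 8]. Controlling a polynomial through all of its derivatives, by induction on the degree, is reminiscent of Kim and Vu [17]. We select scales by Lepski's rule [18]. Our lower bound is a weighted reconstruction attack [5] with product queries, as in [10, 21].

## 3 PRELIMINARIES

### 3.1 Notation

Let $Q$ count the results of a join of $k$ relations, possibly with self-joins and with predicates on each result. The query size is a constant, on which all $O(1)$ terms may depend. Tuples, including their relation names, come from a finite domain $\mathbf{dom}$. The database starts empty. At each time, one tuple is inserted or deleted, or nothing happens. The instance at time $t$ is $\mathbf I^{(t)}$.

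A *lifetime* is a triple $(e,s,d)$, meaning that $e$ is inserted at time $s$ and deleted at time $d\le\infty$. We identify a stream with its set of lifetimes.

### 3.2 Differential Privacy

Two sets are neighbors if they differ by adding or removing one element. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in Y]\le e^\varepsilon\Pr[\mathcal M(X')\in Y]+\delta$ for all neighbors $X,X'$ and all events $Y$. We assume $\varepsilon,\delta,\beta\in(0,1)$ and use the standard composition theorems [9].

A stream is fixed in advance and revealed online. Neighboring streams differ in one lifetime, which is the notion of [6] when there are no deletions. Cancelling one update, or two consecutive updates of a tuple as in [21], amounts to at most three such steps.

### 3.3 Polynomial Queries

Let $U$ be a universe with $|U|\ge2$, and let $X\subseteq U$ be private. A subset of $U$ is *real* if it is contained in $X$. All polynomials are multilinear: $A=\sum_r a_rx_r$, where $x_r=\prod_{u\in r}x_u$ and $a_r\in\mathbb R$. We write $A(X)$ for the value at the indicator vector of $X$, and $X_r=x_r(X)$. For $T\subseteq U$, let $\partial_TA=\sum_{r\supseteq T}a_rx_{r\setminus T}$. The *influence* of $A$ is

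$$\mathrm{Inf}(A)=\Big(\sum_{\emptyset\ne T\subseteq X}\partial_TA(X)^2\Big)^{1/2}.$$

Monomials that are not real affect neither $A(X)$ nor $\mathrm{Inf}(A)$.

Call $W$ *nonnegative* if its coefficients are. Let such a $W$ have degree at most $k$, and put $\mathrm{ds}(W)=\max_{u\in X}\partial_uW(X)\le W(X)$. Each monomial has at most $2^k$ subsets, and $\partial_TW(X)\le \mathrm{ds}(W)$ for real $T\neq\emptyset$. Hence

$$\sum_{T\subseteq X}\partial_TW(X)\le2^kW(X),\qquad \mathrm{Inf}(W)^2\le2^k\,W(X)\,\mathrm{ds}(W).\tag{1}$$

### 3.4 Threshold Tests

A *test algorithm* is deterministic and accesses $X$ only through tests. A test takes a polynomial $D$ and either *fires* or stays *silent*. It is *correct* if it fires with $D(X)>1$ or stays silent with $D(X)<3$. A run is correct if all its tests are.

The algorithm has *load* $\kappa$ if the following holds for every $X$, every correct run, and every $u\in U$:

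$$|\partial_uD(X)|\le\kappa\ \text{ for every test } D,\qquad \sum_{D\text{ fires}}\partial_uD(X)^2\le\kappa^2 .$$

**Lemma 3.1.** *Suppose correct runs make at most $m'$ tests. Let $b=\ln(2m'/(\delta\beta))$ and $q=2\ln(2/\delta)/\varepsilon$, and suppose the load is $\kappa\le1/(4qb)$. Let each test fire with probability $1/(1+e^{-b(D(X)-2)})$, and stop any run that exceeds the bounds on tests or steps of a correct run. The resulting mechanism is $(\varepsilon,\delta)$-DP, and its run is correct with probability at least $1-\beta$.*

*Proof.* Each test is incorrect with probability at most $e^{-b}$, so the run is correct except with probability $\delta\beta/2$.

Fix the strategy that chooses the queries, and let $X'$ differ from $X$ in $u$. The outputs are a function of the test outcomes. Consider a run on $X$, and a test preceded only by correct ones. Let $p$ be its firing probability, $f\in\{0,1\}$ its outcome, and $\xi=b(D(X)-D(X'))$. Then $v=q\xi$ satisfies $|v|\le1/4$. The privacy loss of the test is

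$$\ell=\xi f+\ln(1-p+pe^{-\xi})\le\xi(f-p)+p\xi^2 .$$

Using $q\ge1$ and $e^{v-4v^2}\le1+v-v^2$, we get

$$\mathbb E\,e^{q\ell-4v^2f}\le e^{-p(v-v^2)}\big(1+p(v-v^2)\big)\le1 .$$

By Markov's inequality for the resulting supermartingale, $\sum(q\ell-4v^2f)\le\ln(2/\delta)$ except with probability $\delta/2$. In a correct run $\sum v^2f\le1/16$, so the total loss is at most $\varepsilon/2+1/(4q)\le\varepsilon$. The loss therefore exceeds $\varepsilon$ with probability at most $\delta$. □

## 4 TOOLS FROM LOWER DEGREE

This section and Sections 5.1–5.3 prove the following deterministic statement.

**Theorem 4.1.** *For every constant $k$, every $m$, and every $\kappa\in(0,1/2]$, there is a test algorithm of load $\kappa$ for $m$ adaptively chosen polynomials of degree at most $k$. In every correct run, it takes $\mathrm{poly}(m,|U|,1/\kappa)$ arithmetic steps and answers each query $A$ with error at most $(\log(m|U|)/\kappa)^{O(1)}\cdot\mathrm{Inf}(A)$.*

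Constants are answered exactly, which settles $k=0$. Let $k\ge1$, and let $\mathrm{Est}$ be the algorithm for degree $k-1$ with load $\kappa/2$. Its query capacity is fixed in Section 5.3. We consider only correct runs, so for some $L\ge2$,

$$|\mathrm{Est}(A)-A(X)|\le L\cdot\mathrm{Inf}(A).$$

Since $X$ is fixed, we let $\mathrm{Est}$ repeat its stored answer when it is given the same polynomial again. For nonnegative $W$, (1) gives

$$\mathrm{Est}(W)\le2^kL\,W(X),\qquad|\mathrm{Est}(W)-W(X)|\le\tfrac12W(X)+2^{k-1}L^2\,\mathrm{ds}(W).\tag{2}$$

Let $H$ be an integer of logarithmic size, fixed in Section 5.1. Put

$$Z=(|U|+1)^k,\quad P=(2^{k+1}L^2)^{k+1},\quad\eta=\frac1{40HP},\quad\lambda=\frac{2^kL}{\eta},\quad\Gamma=\lambda^{C},$$

where $C$ is a sufficiently large constant depending only on $k$. There are at most $Z$ sets of size at most $k$. The analysis uses the semidefinite inner product

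$$\langle A,B\rangle=\sum_{T\subseteq X}\lambda^{2|T|}\,\partial_TA(X)\,\partial_TB(X),\qquad\|A\|^2=\langle A,A\rangle .$$

For a list $\mathbf A$ of polynomials, $\|\mathbf A\|^2$ is the sum of the squared norms, and derivatives act entrywise.

### 4.1 Pruning and Centering

**Lemma 4.2 (Pruning).** *Given a nonnegative $W$ of degree at most $k$, we can delete monomials to obtain $W'$ with $\partial_TW'(X)\le P$ for all nonempty $T\subseteq U$. If $\deg W<k$, this also holds for $T=\emptyset$. If $W(X)\le1$, no real monomial is deleted.*

*Proof.* Process $i=k,\dots,1$, and also $i=0$ if $\deg W<k$. In round $i$, compute $\mathrm{Est}(\partial_TW)$ for all $|T|=i$ and the current $W$. Then delete every monomial that contains a set whose estimate exceeds $2^kL$.

By (2), after round $i$ the derivatives of order $i$ are at most $2^{k+1}L+2^kL^2b_{i+1}$, where $b_{i+1}$ bounds those of order $i+1$. We may thus take $b_i=(2^{k+1}L^2)^{k+1-i}$. Later deletions only decrease derivatives. If $W(X)\le1$, every real $T$ has $\partial_TW(X)\le1$, so its estimate is at most $2^kL$. □

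For $a=\sum_{|r|=k}a_rx_r$, let $\mathrm{sq}(a)=\sum a_r^2x_r$. Adding terms of lower degree makes all derivatives of $a$ as small as these squares suggest.

**Lemma 4.3 (Centering).** *Given $a$, we can compute a polynomial $\hat A$ with degree-$k$ part $a$ and constant term $0$ such that*

$$\mathrm{Inf}(\hat A)^2\le\Gamma^2\,\mathrm{sq}(a)(X),\qquad\|\partial_T\hat A\|^2\le\Gamma^2\,\partial_T\mathrm{sq}(a)(X)\quad\text{for all }\emptyset\ne T\subseteq U.$$

*If no monomial of $a$ contains $T$, then $\partial_T\hat A$ is the zero polynomial.*

*Proof.* Let $A_k=a$ and $A_i=A_{i+1}-\sum_{|T|=i}\mathrm{Est}(\partial_TA_{i+1})\,x_T$ for $i=k-1,\dots,1$. Put $\hat A=A_1$. The last claim follows from $\mathrm{Est}(0)=0$.

For $1\le|T|=i<k$, the polynomial $F=\partial_T\hat A$ equals $\partial_TA_{i+1}-\mathrm{Est}(\partial_TA_{i+1})$. Hence $|F(X)|\le L\,\mathrm{Inf}(F)$, and

$$\|F\|^2\le(1+L^2)\lambda^2\sum_{u\in X\setminus T}\|\partial_{T\cup\{u\}}\hat A\|^2 .$$

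Iterate until the sets have size $k$, where $\|\partial_r\hat A\|^2=a_r^2$. Each $r$ is reached in at most $k!$ ways, which proves the second bound. The first follows in the same way from $\mathrm{Inf}(\hat A)^2\le\sum_{u\in X}\|\partial_u\hat A\|^2$. □

### 4.2 Estimating Derivatives and Norms

The error in estimating a derivative involves only derivatives of higher order, which carry more weight. So for $\deg A<k$,

$$\sum_{T\subseteq X}\lambda^{2|T|}\big(\mathrm{Est}(\partial_TA)-\partial_TA(X)\big)^2\le L^2\!\!\sum_{T\subsetneq T'\subseteq X}\!\!\lambda^{2|T|}\partial_{T'}A(X)^2\le\eta^2\big(\|A\|^2-A(X)^2\big).\tag{3}$$

**Lemma 4.4.** *Given a list $\mathbf A$ of polynomials of degree less than $k$, we can compute a number $\mathrm{Norm}(\mathbf A)\ge0$ such that*

$$\mathrm{Norm}(\mathbf A)\le\Gamma\|\mathbf A\|^2,\qquad\|\mathbf A\|^2\le\Gamma\Big(\mathrm{Norm}(\mathbf A)+\max_{u\in X}\|\partial_u\mathbf A\|^2\Big).$$

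*Proof.* Let $W=\sum_{A\in\mathbf A}\sum_T\lambda^{2|T|}\mathrm{Est}(\partial_TA)^2x_T$. By (3), $W(X)$ is within a factor $4$ of $\|\mathbf A\|^2$. By (3) applied to each $\partial_uA$, we have $\partial_uW(X)\le4\lambda^2\|\partial_u\mathbf A\|^2$. Return $\max\{0,\mathrm{Est}(W)\}$ and apply (2). □

### 4.3 Compensating for Evaluation Error

An operator of the form $\sum_Td_T\,x_T\partial_T$ multiplies each monomial by a scalar. We call such operators *diagonal*. They commute with each other and create no new monomials.

**Lemma 4.5.** *Given $h$ with $\deg h<k$ and $\mathrm{Inf}(h)\le2^{2H}$, we can compute a diagonal operator $\mathcal D$ such that, for all $F$ with $\deg F<k$ and all $T\subseteq U$:*

1. $(\mathcal Dh)(X)\ge L\,\mathrm{Inf}(h)-2L$;
2. $|(\mathcal DF)(X)|\le\Gamma\,\mathrm{Inf}(F)$;
3. $\|\partial_T\mathcal DF\|\le\Gamma\|\partial_TF\|$.

*Proof.* For $T\ne\emptyset$, let $v_T=\lambda^{|T|}\partial_Th(X)$ and $\tilde v_T=\lambda^{|T|}\mathrm{Est}(\partial_Th)$. Lengths and dot products of vectors are taken over real $T$ only. By (3), $|\tilde v-v|\le\eta|v|$. The choice of $H$ will ensure $2\lambda^k\le2^H$, so $|\tilde v|\le2^{3H}$.

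For each $s\in\{1,2,4,\dots,2^{3H}\}$, prune $\sum_T(\tilde v_T/s)^2x_T$. Let $z^s_T=\tilde v_T/s$ if $x_T$ survives, and $z^s_T=0$ otherwise. Put $z=\sum_sz^s$. Lemma 4.2 and the triangle inequality give, for every $T_0\subseteq U$,

$$\sum_{T\supseteq T_0}X_{T\setminus T_0}\,z_T^2\le16H^2P.\tag{4}$$

Every $z^s\cdot\tilde v$ is nonnegative. If $|\tilde v|\ge1$, the scale $s\in[|\tilde v|,2|\tilde v|)$ loses no real monomial, so it contributes at least $|\tilde v|/2$. In all cases $z\cdot\tilde v\ge(|\tilde v|-1)/2$. Therefore

$$z\cdot v\ge\tfrac12\big((1-\eta)|v|-1\big)-4H\sqrt P\,\eta|v|\ge\tfrac14|v|-\tfrac12 .$$

Set $d_T=4L\lambda^{|T|}z_T$ and $d_\emptyset=0$. Then $(\mathcal Dh)(X)=4L\,z\cdot v$, and $|v|\ge\mathrm{Inf}(h)$ proves claim 1. Claim 2 is Cauchy–Schwarz with (4) for $T_0=\emptyset$.

For claim 3, note that for every $T'\subseteq U$,

$$\partial_{T'}(\mathcal DF)(X)=\sum_Yd_Y\,X_{Y\setminus T'}\,\partial_{Y\cup T'}F(X).$$

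Group the terms by $Y\cap T'$ and apply Cauchy–Schwarz with (4). This bounds the sum in absolute value by $\lambda^{O(1)}\|\partial_{T'}F\|$. Now square, and sum over all $T'\supseteq T$ with $T'\setminus T$ real. The corresponding values $\|\partial_{T'}F\|^2$ add up to at most $2^k\|\partial_TF\|^2$. □

## 5 THE MECHANISM

### 5.1 Tame Queries

A query $A$ with degree-$k$ part $a$ is *tame* if $\partial_T\mathrm{sq}(a)(X)\le1$ for all $T\subseteq U$, including $T=\emptyset$. We first handle tame queries. The remaining parameters are, in order,

$$K=2^k\Gamma(6\Gamma)^k,\qquad\rho=2^{k+5}HK,\qquad c_i=\rho^{k-i},\qquad V=16\Gamma^4c_1,$$

$$\theta=16\Gamma HV,\qquad\Lambda=(6\Gamma)^k\theta,\qquad\alpha=2^{k+5}H\Lambda/\kappa .$$

All are polynomial in $H$, $L$ and $1/\kappa$. We can therefore choose $H=O(\log(|U|L/\kappa))$ so that $2^H$ exceeds a sufficiently large constant power of $Z\alpha$.

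**Classes and retirement.** There are $H$ classes. Class $j$ keeps a nonnegative *charge polynomial* $W_j$, initially $0$, and a family $\mathcal R_j$ of *retired* sets, initially empty. Let $\mathcal R_0$ consist of all singletons. The operation $\mathrm{Charge}_j(W)$ adds $W$ to $W_j$. It then adds to $\mathcal R_j$ every $T$ with $1\le|T|\le k$ and $\mathrm{Est}(\partial_TW_j)\ge c_{|T|}$.

The *class* of a $k$-set $r$ is the least $j\in[H]$ such that $r$ contains no member of $\mathcal R_j$. Its *multiplicity* $\mu\in[2^k]$ is the number of members of $\mathcal R_{j-1}$ that it contains. If there is no such $j$, then $r$ is *classless*.

**Learners.** Each class numbers its own updates $\tau=1,2,\dots$. Within a class, every set $S$ with $1\le|S|\le k$ passes through phases $i=1,2,\dots$, with weights $\omega_i=2^{i-1}/(ZHV)$.

In its current phase, $S$ keeps a list $\mathbf E_S=(E_{S,J})_J$ of *evidence* polynomials, indexed by the dyadic intervals $J\subseteq[2^H]$. They are zero when the phase starts. Let $J_0,J_1$ be the left and right halves of $J$, and let $m_J$ be the number of dyadic intervals containing $J$, including $J$. If the next update of the class has number $\tau$ and $S$ is in phase $i$, define the diagonal operator

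$$\mathcal G_S=\omega_i\sum_{J:\,\tau\in J_1}m_J\sum_T\lambda^{2|T|}\,\mathrm{Est}(\partial_TE_{S,J_0})\;x_T\partial_T .$$

All of this state persists from one query to the next.

> **Algorithm 1: Tame$(A)$.**
> 1. Let $A^-$ be $A$ without its classless monomials. Split the degree-$k$ part of $A^-$ into pieces by class $j$ and multiplicity $\mu$.
> 2. For each piece $a$:
>    - Compute $\hat A$ by Lemma 4.3, and let $F_S=\partial_S\hat A/\mu$ for $S\in\mathcal R_{j-1}$.
>    - Let $h=\hat A+\sum_{S\in\mathcal R_{j-1}}(\mathcal G_SF_S-x_SF_S)$ and $y=\mathrm{Est}(h)$.
>    - For $\sigma\in\{1,-1\}$, test $\sigma(\hat A-y)/\alpha$. If it fires, run Algorithm 2 and return to step 1.
> 3. Output $\sum y+\mathrm{Est}\big(A^--\sum\hat A\big)$, with both sums over the pieces.

> **Algorithm 2: Update number $\tau$ of class $j$.**
> 1. Compute $\mathcal D$ from $h$ by Lemma 4.5. For $S\in\mathcal R_{j-1}$, add $\varphi_S=(\sigma-\mathcal D)F_S$ to $E_{S,J}$ for every $J\ni\tau$.
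> 2. Call $\mathrm{Charge}_j(\mathrm{sq}(a))$.
> 3. Flag every pair $(S,T)$ with $\mathrm{Norm}(\partial_T\mathbf E_S)\ge\theta$.
> 4. Let $\mathcal Y$ consist of the sets $S\cup T$, for flagged pairs with $T\ne\emptyset$, that contain no member of $\mathcal R_j$. If $\mathcal Y\ne\emptyset$, call $\mathrm{Charge}_j(Z^{-1}\sum_{Y\in\mathcal Y}x_Y)$ and repeat this step.
> 5. Start a new phase for every $S$ such that $(S,\emptyset)$ is flagged.

The degree-$k$ part of $\sum_Sx_SF_S$ is exactly $a$. Thus $\deg h<k$, as the call to $\mathrm{Est}$ requires. A pair can be flagged only if $S\cap T=\emptyset$ and $|S\cup T|\le k$, since otherwise $\partial_T\mathbf E_S=0$.

### 5.2 Analysis

Lemmas 5.1–5.3 concern a fixed class $j$.

**Lemma 5.1.** *At all times, $\partial_TW_j(X)\le4c_{|T|}$ for every $T\subseteq U$ with $1\le|T|\le k$, and $\partial_TW_j(X)\ge c_{|T|}/2$ for every $T\in\mathcal R_j$.*

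*Proof.* Every charged polynomial has all its derivatives at $X$ bounded by $1$. None of its monomials contains a member of $\mathcal R_j$, so $\partial_TW_j$ stops changing once $T$ is retired.

Use downward induction on $i=|T|$. For $i=k$ the estimates are exact. For $i<k$, the last term of (2) is at most $2^{k+1}L^2c_{i+1}\le c_i/4$. A set that is not retired therefore has $\partial_TW_j(X)\le2.5c_i$, and at most $3.5c_i$ after the next charge. A set that is being retired has $c_i\le1.5\,\partial_TW_j(X)+c_i/4$. □

In particular, the coefficient of any $x_Y$ in $W_j$ is at most $4c_{|Y|}$, so step 4 of Algorithm 2 ends within $4c_1Z$ rounds. Define $\Phi_j=\sum_{S\in\mathcal R_j,\,S\subseteq X}c_{|S|}$. Applying (1) to $W_j$ and to $\partial_uW_j$ gives

$$\Phi_j\le2^{k+1}W_j(X),\qquad|\{S\in\mathcal R_j:u\in S\subseteq X\}|\le2^{k+3}c_1\quad\text{for all }u\in X.\tag{5}$$

The second bound is also true for $j=0$.

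**Lemma 5.2.** *For every set $S$:*

1. *$\sum\|\varphi_S\|^2\le V$, summing over all updates of the class;*
2. *$\|\mathbf E_S\|^2\le\Lambda$ at all times;*
3. *in each phase of $S$, at most $K$ pairs $(S,T)$ with real $T$ are flagged.*

*Proof.* For $T$ disjoint from $S$, Lemmas 4.3 and 4.5 give

$$\|\partial_T\varphi_S\|^2\le4\Gamma^4\,\partial_{S\cup T}\mathrm{sq}(a)(X).\tag{6}$$

Every update charges $\mathrm{sq}(a)$. Summing (6) for $T=\emptyset$ and using Lemma 5.1 proves claim 1. By (6) and tameness, one update changes $\|\partial_T\mathbf E_S\|$ by at most $2\Gamma^2\sqrt{H+1}\le\sqrt\theta$.

Once $(S,T)$ is flagged, $\partial_T\mathbf E_S$ is frozen for the rest of the phase. For $T=\emptyset$, the phase ends. Otherwise step 4 ensures that no later monomial of class $j$ contains $S\cup T$. Then $\partial_TF_S=0$ by Lemma 4.3, and so $\partial_T\varphi_S=0$.

We show $\|\partial_T\mathbf E_S\|^2\le b_{|T|}$ at all times, where $b_i=(6\Gamma)^{k-i}\theta$, by downward induction on $|T|$. For $|T|=k$ the list is zero. While $(S,T)$ is unflagged, Lemma 4.4 gives $\|\partial_T\mathbf E_S\|^2\le\Gamma(\theta+b_{|T|+1})$. After one more update the value is at most $2\Gamma(\theta+b_{|T|+1})+2\theta\le b_{|T|}$. Taking $T=\emptyset$ proves claim 2.

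By Lemma 4.4, a flagged pair is frozen with $\|\partial_T\mathbf E_S\|^2\ge\theta/\Gamma$. Also $\sum_{T\subseteq X}\|\partial_T\mathbf E_S\|^2\le2^k\|\mathbf E_S\|^2\le2^k\Lambda$. This proves claim 3. □

The next lemma is the mistake bound. It depends only on the real retired sets of the previous class, however many other records share monomials with them.

**Lemma 5.3.** *At any time, let $N$ be the number of real members of $\mathcal R_{j-1}$. No set has reached phase $H$ in class $j$, and the number of updates of the class satisfies $M_j\le4H\Lambda N/\alpha$.*

*Proof.* We use induction on the updates. Before an update, the claim gives $M_j\le N\le Z<2^H$, so its number lies in $[2^H]$. Also $\omega_i\le2^H$. The estimates in $\mathcal G_S$ are at most $(1+L)\Lambda$ in absolute value, by the bounds in the proof of Lemma 5.2. All derivatives $\partial_T\hat A(X)$ with $T\neq\emptyset$ are at most $\Gamma$ in absolute value. Hence $\mathrm{Inf}(h)\le2^H(Z\alpha)^{O(1)}\le2^{2H}$, and Lemma 4.5 applies.

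*Progress of one update.* Compare $h$ with the polynomial

$$h^*=\hat A+\sum_{S\in\mathcal R_{j-1}}(X_S-x_S)F_S .$$

It has degree less than $k$, and $h^*(X)=\hat A(X)$. For real $T\ne\emptyset$,

$$\partial_Th^*(X)=\partial_T\hat A(X)-\frac1\mu\sum_{S\in\mathcal R_{j-1}:\ S\subseteq X,\ S\cap T\ne\emptyset}\partial_{S\cup T}\hat A(X).$$

By (5), the sum has $O(c_1)$ terms. Each set arises as $S\cup T$ in at most $4^k$ ways. Cauchy–Schwarz and Lemma 4.3 therefore give $\mathrm{Inf}(h^*)=O(\sqrt{c_1})\,\mathrm{Inf}(\hat A)\le\Gamma^2\sqrt{c_1}$.

We have $h-h^*=\sum_S(\mathcal G_S-X_S)F_S$, and diagonal operators commute. Since the test fired, $\sigma(\hat A(X)-y)>\alpha$. Lemma 4.5 now gives

$$\begin{aligned}\sum_S\big((\mathcal G_S-X_S)\varphi_S\big)(X)&=\sigma\big(h(X)-\hat A(X)\big)-(\mathcal Dh)(X)+(\mathcal Dh^*)(X)\\&\le\big(L\,\mathrm{Inf}(h)-\alpha\big)-\big(L\,\mathrm{Inf}(h)-2L\big)+\Gamma^3\sqrt{c_1}\\&\le-\alpha/2 .\end{aligned}\tag{7}$$

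The possibly large quantity $\mathrm{Inf}(h)$ has cancelled.

*Gain of one phase.* Fix a phase $i$ of a set $S$, completed or current, and omit $S$ from the notation. Its *gain* is $\sum(\mathcal G\varphi)(X)$ over the updates in the phase. Let $\mathbf E$ be its latest evidence. Expanding the squares gives

$$\|\mathbf E\|^2=(H+1)\sum\|\varphi\|^2+2\sum_{|J|>1}m_J\langle E_{J_0},E_{J_1}\rangle .$$

The polynomial $E_{J_0}$ is final before any update in $J_1$. So the gain equals $\omega_i\sum_Jm_J\langle E_{J_0},E_{J_1}\rangle$, with the derivatives of $E_{J_0}$ replaced by their estimates. By (3), this replacement changes each inner product by at most $\eta\|E_{J_0}\|\|E_{J_1}\|$. As $m_J\le H$, it changes the sum by at most $H\eta\|\mathbf E\|^2/2$. By Lemma 5.2(1),

$$\text{gain}\ \ge\ \omega_i\big(\|\mathbf E\|^2/4-HV\big).$$

*Summing up.* A completed phase has $\|\mathbf E\|^2\ge\theta/\Gamma=16HV$, so it gains at least $3HV\omega_i$. A set in its first phase gains at least $-HV\omega_1=-1/Z$. A set in phase $i\ge2$ has gained, in total, at least $3HV\omega_{i-1}-HV\omega_i=2^{i-2}/Z$.

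Within one phase, $\sum\varphi_S(X)=E_{S,[2^H]}(X)\le\Lambda$ by Lemma 5.2(2). Let $I\le H$ be the highest phase reached so far. Summing (7) over all updates yields

$$\frac{\alpha M_j}2+\mathbf 1[I\ge2]\,\frac{2^{I-2}}Z\le1+NI\Lambda .$$

The choice of $H$ excludes $I=H$. If $N=0$, then $M_j\le2/\alpha<1$. Otherwise $M_j\le4H\Lambda N/\alpha$. □

**Lemma 5.4.** *No real monomial is ever classless.*

*Proof.* By tameness, step 2 of Algorithm 2 adds at most $1$ to $W_j(X)$. Step 4 contributes only through flagged pairs with $S\in\mathcal R_{j-1}$ and $S\cup T$ real. Each such $S$ has at most $HK$ of these pairs, by Lemmas 5.2 and 5.3. Each pair contributes at most $4c_{|S\cup T|}\le4c_{|S|}/\rho$. Since $N\le\Phi_{j-1}$, (5) gives

$$\Phi_j\le2^{k+1}\Big(\frac{4H\Lambda}\alpha+\frac{4HK}\rho\Big)\Phi_{j-1}\le\frac{\Phi_{j-1}}2 .$$

As $\Phi_0\le|U|c_1<2^H$, we get $\Phi_H<1$. So $\mathcal R_H$ has no real member. □

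**Lemma 5.5.** *On tame queries, Algorithm 1 has error at most $L'(1+\mathrm{Inf}(A))$, where $L'=\mathrm{poly}(H,L,1/\kappa)$. Its own tests have load $\kappa/2$, and it makes at most $HZ$ updates in total.*

*Proof.* When step 3 is reached, all tests of the last pass were silent. Thus $|\hat A(X)-y|<3\alpha$ for each of the at most $2^kH$ pieces. By Lemma 5.4, $A^-$ has the same value and influence as $A$. The polynomial $A^--\sum\hat A$ has degree less than $k$ and influence at most $\mathrm{Inf}(A)+2^kH\Gamma$. This proves the error bound.

By Lemma 4.3, a test on piece $a$ has $\partial_uD(X)^2\le\Gamma^2\partial_u\mathrm{sq}(a)(X)/\alpha^2\le\kappa^2/4$ for every $u\in U$. A test that fires is followed by a charge of $\mathrm{sq}(a)$. By Lemma 5.1, these tests sum to at most $4Hc_1\Gamma^2/\alpha^2\le\kappa^2/4$. Lemma 5.3 bounds the number of updates. □

### 5.3 Arbitrary Queries

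We now remove the tameness assumption by trying all relevant scales.

*Proof of Theorem 4.1.* Let $A$ have degree-$k$ part $a$, and put $f=\sqrt{\mathrm{sq}(a)(X)}\le\mathrm{Inf}(A)$. Center $a$ to get $\hat A$. Then $\mathrm{Est}(A-\hat A)$ has error at most $L(1+\Gamma)\mathrm{Inf}(A)$. It remains to estimate $\hat A(X)$ with error proportional to the unknown $f$.

Consider the scales $\{0\}\cup\{2^i|a_r|:|r|=k,\ 0\le i\le H\}$. By looking at the largest real coefficient, we see that the smallest scale $s^*\ge f$ satisfies $s^*\le2f$. For each scale $s>0$, compute $y_s$ as follows.

1. Prune $\mathrm{sq}(a)/s^2$ to $W$. Set $z=PZ$, so that $W(X)\le z$. Let $z_0=64(1+2^k)^2L'^2P$.
2. While $z>z_0$, give $W/\sqrt{Pz}$ to Algorithm 1. This query is tame, because the coefficients of $W$ and its derivatives of positive order at $X$ are at most $P$, and $W(X)\le z$. Its influence is at most $2^k$ by (1). We thus learn $W(X)$ within $z/8$. If the estimate exceeds $z/4$, then $W(X)>1$; we abandon this scale and set $y_s=0$. Otherwise we halve $z$, which preserves $W(X)\le z$.
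3. Let $A_s$ be $\hat A$ without the pruned monomials. Then $A_s/(s\sqrt{z_0})$ is tame. Answer it by Algorithm 1, and rescale the answer to get $y_s$.

If $s\ge f$, no real monomial is pruned and the scale is not abandoned. Hence $|y_s-\hat A(X)|\le L''s$, where $L''=L'(\sqrt{z_0}+\Gamma)$. This also holds for $s=f=0$ with $y_0=0$, since $\mathrm{Inf}(\hat A)=0$ implies $\hat A(X)=\hat A(\emptyset)=0$.

Choose the smallest scale $s$ such that $|y_s-y_{s'}|\le2L''s'$ for all scales $s'\ge s$. The scale $s^*$ qualifies, so $s\le s^*$. It follows that $|y_s-\hat A(X)|\le3L''s^*\le6L''\,\mathrm{Inf}(A)$. We output $y_s+\mathrm{Est}(A-\hat A)$.

The two loads of $\kappa/2$ combine to at most $\kappa$. The number of steps and calls to $\mathrm{Est}$ is $\mathrm{poly}(m,|U|,L,1/\kappa)$. Since $L$ depends only polylogarithmically on the capacity of $\mathrm{Est}$, a capacity of $(m|U|/\kappa)^{C'}$ suffices for a large constant $C'$. This completes the induction. □

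Taking $\kappa$ to be a small constant times $\varepsilon/\log^2(m|U|/(\varepsilon\delta\beta))$ and applying Lemma 3.1 gives the following.

**Theorem 5.6.** *For every constant $k$, there is a polynomial-time $(\varepsilon,\delta)$-DP mechanism for $m$ adaptively chosen polynomials of degree at most $k$. With probability at least $1-\beta$, it answers every query $A$ with error at most*

$$\Big(\frac1\varepsilon\log\frac{m|U|}{\delta\beta}\Big)^{O(1)}\cdot\mathrm{Inf}(A).$$

### 5.4 From Polynomials to Streams

We take lifetimes as the records. The one obstacle is that a lifetime includes a deletion time, which may not be known yet.

**Theorem 5.7.** *For every join counting query $Q$, there is an $(\varepsilon,\delta)$-DP mechanism for unbounded streams of insertions and deletions such that, with probability at least $1-\beta$, for all $t$,*

$$\big|\widetilde Q(\mathbf I^{(t)})-Q(\mathbf I^{(t)})\big|\le\Big(\frac1\varepsilon\log\frac{4t|\mathbf{dom}|}{\delta\beta}\Big)^{O(1)}\cdot\mathrm{DS}_2(\mathbf I^{(t)}).$$

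*Up to time $t$, it uses $\mathrm{poly}(t,|\mathbf{dom}|,1/\varepsilon,\log(1/(\delta\beta)))$ arithmetic steps.*

*Proof.* First fix a horizon $t_{\max}$, and treat later deletions as occurring at $\infty$. Let $U$ be the set of all possible lifetimes, and let $X$ be the stream. For a set $R$ of at most $k$ tuples, let $q_R$ be the number of join results whose set of tuples is exactly $R$. These numbers depend only on $Q$. At time $t$, we ask

$$A_t=\sum_Rq_R\prod_{e\in R}\ \sum_{s\le t<d}x_{(e,s,d)} .$$

Then $A_t(X)=Q(\mathbf I^{(t)})$. For $u=(e,s,d)\in X$, the derivative $\partial_uA_t(X)$ is $w_e(\mathbf I^{(t)})$ if $s\le t<d$, and $0$ otherwise. By (1) applied to $\partial_uA_t$,

$$\mathrm{Inf}(A_t)^2\le\sum_{u\in X}\partial_uA_t(X)\sum_{T:\,u\in T\subseteq X}\partial_TA_t(X)\le2^k\,\mathrm{DS}_2(\mathbf I^{(t)})^2 .\tag{8}$$

Theorem 5.6 now gives privacy and accuracy.

It remains to show that the tests can be evaluated online. At time $t$, form one *group* $\{(e,s,d):d>t\}$ for each $e$ and $s\le t$, and a singleton group for each lifetime with $d\le t$. Call a polynomial *observable* if it is multilinear in the group sums $\sum_{u\in G}x_u$. Its value at $X$ is known at time $t$, and it remains observable later. The query $A_t$ is observable.

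Call a set *proper* if its elements lie in distinct groups. Call two proper sets *twins* if they meet the same groups. If $A$ is observable, then $\partial_TA=0$ for improper $T$. For proper $T$, the derivative is observable, does not involve the groups of $T$, and is the same for all twins.

Every step of our algorithms treats all sets of a given size by the same rule. Moreover, $\mathrm{Est}$ returns $0$ on $0$ and equal answers on equal polynomials. By induction on the steps, twins therefore receive the same estimates, flags, phases and retirement status. Improper sets have zero estimates and evidence, and are never flagged or added to any $\mathcal R_j$. Summing $x_T$ over a family of twins gives a product of group sums. Hence every polynomial that is tested or passed to $\mathrm{Est}$ is observable. By induction on the degree, so is every test inside $\mathrm{Est}$. This argument does not require the tests to be correct.

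For an unbounded stream, run a fresh copy for each horizon $2^i$, $i\ge1$, with parameters $(\varepsilon,\delta,\beta)/(2i^2)$. Answer at time $t$ with the first copy whose horizon is at least $t$. Basic composition and a union bound finish the proof. □

## 6 OPTIMALITY

In this section, $Q=|R_1\bowtie\dots\bowtie R_k|$ is a natural join without self-joins or predicates. The *boundary* of $R_i$ is the set of attributes that it shares with other relations. Tuples of $R_i$ with the same boundary value $b$ have the same influence $w_{i,b}$. Define

$$\mathrm{DS}_2^*(\mathbf I)=\Big(\sum_{i}\ \sum_{b\text{ occurring in }R_i}w_{i,b}^2\Big)^{1/2}\le\mathrm{DS}_2(\mathbf I).$$

Equality holds when every attribute is shared, as in cycles and cliques. Both quantities can only decrease when tuples are removed.

**Theorem 6.1.** *For such queries, Theorem 5.7 holds with $\mathrm{DS}_2^*$ in place of $\mathrm{DS}_2$.*

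*Proof.* As before, it suffices to treat a fixed horizon. For $v=(i,b)$, let $n_v$ be the current multiplicity of $b$ in $R_i$. Then $Q=p(n)$ for a nonnegative multilinear polynomial $p$, and $\partial_vp(n)=w_v$.

Run two independent binary mechanisms [3, 8] with Gaussian noise on all multiplicities. This is private because a lifetime changes only two increments. At each time, they give estimates $n',n''$ whose errors are centered Gaussians, independent across coordinates. For some $\ell=\tilde O(1)$ with $\ell\ge1$, the standard deviations are at most $\ell$, and with high probability so are all the errors.

Call $v$ *heavy* if $n'_v>3\ell$. On that event, a heavy $v$ has $n_v\ge1$ and $n''_v\in[n_v/2,2n_v]$, while any other $v$ has $n_v\le4\ell$. In $p$, substitute $n''_v$ for each heavy $v$, and the sum of the corresponding live lifetime variables for every other $v$. Answer this observable query by Theorem 5.6. Each remaining tuple has influence at most $2^kw_v$, and there are at most $4\ell$ such tuples for each $v$. As in (8), the query has influence $O(\sqrt\ell\,\mathrm{DS}_2^*)$.

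Given $n'$, the error caused by the substitution is a polynomial of degree at most $k$ in the independent Gaussians $n''_v-n_v$. When all heavy $v$ have $n_v\ge1$, its second moment is at most

$$\ell^{2k}\sum_{\emptyset\ne T\text{ heavy}}\partial_Tp(n)^2\le\ell^{2k}\,2^k\,(\mathrm{DS}_2^*)^2,$$

again as in (8). Such a polynomial exceeds its $L^2$ norm by a factor $O(\log(2/\beta'))^{k/2}$ with probability at most $\beta'$ [15, Theorem 6.7]. A union bound over time proves accuracy. Privacy follows by composing the three mechanisms. □

**Theorem 6.2.** *There is a constant $c>0$, depending only on $Q$, with the following property. For every instance $\mathbf I$ with $N\ge2$ tuples and every $(1,0.1)$-DP mechanism, there is a stream of length $O(N^2\log N)$, with $\mathbf I^{(t)}\subseteq\mathbf I$ for all $t$, on which the maximum error is at least $c\cdot\mathrm{DS}_2^*(\mathbf I)$ with probability greater than $0.1$.*

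*Proof.* Choose $i$ maximizing $\Sigma=\sum_bw_{i,b}^2$, so that $\Sigma\ge\mathrm{DS}_2^*(\mathbf I)^2/k$. Let $R_i$ have $g$ boundary attributes and $n$ distinct boundary values. Pick one tuple $e_b$ for each value $b$, and write $w_b=w_{i,b}$.

For each boundary attribute $A$, give its values independent random signs $s_A(\cdot)$, and put $\chi_b=\prod_As_A(b_A)$. Then $\chi\in\{\pm1\}^n$, and $\mathbb E\,\chi\chi^\top$ is the identity. By the matrix Chernoff bound [23], the average of $q$ independent copies of $\chi\chi^\top$ has an eigenvalue below $1/2$ with probability at most $ne^{-q/(8n)}$. Fix $q=O(n\log 2n)$ sign assignments for which it has none.

For a secret $z\in\{0,1\}^n$, the stream first inserts $e_b$, in its own time step, whenever $z_b=1$. These tuples are never deleted. The stream then goes through every fixed sign assignment and every pattern $\pi\in\{\pm1\}^g$. For each, it sets the other relations to those of their tuples in $\mathbf I$ whose signs agree with $\pi$ on the boundary attributes of $R_i$ that they contain. This takes at most $N$ updates, which do not depend on $z$. The count is then $\sum z_bw_b$ over the values $b$ with sign pattern $\pi$.

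Suppose that, on each of these streams, the error is at most $E$ with probability at least $0.9$. A signed sum over $\pi$ then estimates each $\sum_b\chi_bw_bz_b$ within $2^gE$. Let $z'$ be any binary vector consistent with all these estimates, or $0$ if there is none. The eigenvalue bound gives, with probability at least $0.9$,

$$\sum_bw_b^2\,\mathbf 1[z'_b\ne z_b]\le8\cdot4^gE^2 .$$

On the other hand, flipping $z_b$ gives a neighboring stream. For uniform $z$, privacy implies $\Pr[z'_b\ne z_b]\ge0.9/(1+e)>0.24$. Taking expectations, $0.24\,\Sigma\le8\cdot4^gE^2+0.1\,\Sigma$, so $E=\Omega(\sqrt\Sigma)$. □

**Corollary 6.3.** *Let $\mathcal C$ be any class of instances with at most $N$ tuples that is closed under deleting tuples. Let $\varepsilon$ be constant and $\delta\le0.1$. On streams that stay in $\mathcal C$ and whose length is at least a sufficiently large multiple of $N^2\log N$, the optimal worst-case error is*

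$$\tilde\Theta\Big(\max_{\mathbf I\in\mathcal C}\mathrm{DS}_2^*(\mathbf I)\Big).$$

*A single mechanism attains this bound for every $\mathcal C$, without knowing $\mathcal C$.*

This covers cardinality constraints, functional dependencies, the frequency constraints of [6], and any combination of them.

## 7 EXTENSIONS

**Short streams.** Theorem 5.6 allows negative coefficients, so it can estimate the change since an earlier time. This lets us apply the checkpoint-and-interpolate framework, introduced for triangles in [21], to every join.

**Corollary 7.1.** *Every join counting query can be observed under $(\varepsilon,\delta)$-DP with error $\tilde O(t^{1/4}\Delta_t)$ at all times $t$, where $\Delta_t=\max_{s\le t}\mathrm{DS}(\mathbf I^{(s)})$.*

*Proof.* By doubling, assume a horizon $t_{\max}\le2t$. Place a checkpoint every $\lceil\sqrt{t_{\max}}\rceil$ steps. Given a bound $G$ on the global sensitivity, R2T [7] is $\varepsilon'$-DP and has error $O(\log G\cdot\log(\log G/\beta')\cdot\mathrm{DS}/\varepsilon')$ with probability $1-\beta'$. Run it at each checkpoint, with every tuple as its own user and $G=O(t_{\max}^k)$. By advanced composition, the error at checkpoints is $\tilde O(t^{1/4}\Delta_t)$.

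At time $t$, with latest checkpoint $t'$, add the answer to $A_t-A_{t'}$. Every real monomial of this query contains one of the $O(\sqrt t)$ lifetimes that began or ended after $t'$. Its real part is thus a difference of two nonnegative polynomials, each with value $O(\sqrt t\,\Delta_t)$ and $\mathrm{ds}\le\Delta_t$. By (1), its influence is $O(t^{1/4}\Delta_t)$. □

The exponent cannot be improved in general. Apply Theorem 6.2 to $R(A)\bowtie S(A)$ with $R=S=[N]$. It gives error $\Omega(\sqrt N)$ on a stream of length $O(N^2\log N)$ with $\Delta_t\le1$.

**Sums and workloads.** The proof of Theorem 5.7 uses only that the numbers $q_R$ are nonnegative and do not depend on the data. It therefore covers sums of nonnegative weights over join results, with $w_e$ the total weight of the results using $e$. The number of queries enters Theorem 5.6 only through a logarithm. Hence polynomially many joins, or all groups of a group-by query, can be monitored together, each with error $\tilde O(\mathrm{DS}_2)$ for its own $\mathrm{DS}_2$.
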